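\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fk}{\mathcal{F}_k}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\p}{\partial}
\newcommand{\bxi}{\boldsymbol{\xi}}
\renewcommand{\b}{\mathbf}
\newtheorem*{mainthm}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Hard Shape-Constrained Kernel Machines Can Be Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shape requirements such as monotonicity can be imposed on a kernel machine in a hard way, that is, at every point of a compact set. Aubin-Frankowski and Szab\'o showed that a second-order cone tightening converges to the solution of the resulting strongly convex problem, provided that a bias matrix has full row rank. In this paper we show that without a hypothesis of this kind, no algorithm that guarantees the constraints can converge. For Mat\'ern kernels we construct a ridge regression problem with two samples and finitely many coordinate-wise monotonicity constraints on rational polytopes. Some feasible function fits the samples exactly, yet no computable feasible function fits them better than zero does. Neither the solution nor the optimal value is computable. The same happens for the Gaussian kernel, with first-order constraints, when the rank falls short by one. We also determine the expressive power of the framework: monotonicity and sign constraints on the unit square describe exactly the projections of the convex sets whose defining inequalities can be listed by a program.
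\end{abstract}

\section{Introduction}

Prior knowledge about a regression function often concerns its shape: it increases with one input, decreases with another, or stays above a second function \citep{gs18}. In a reproducing kernel Hilbert space (RKHS) such knowledge is a linear inequality
\begin{equation}\label{eq:intro}
0\le b+Df(\b x)\qquad\forall\,\b x\in K,
\end{equation}
where $D$ is a differential operator, $b$ is a bias and $K$ is compact. Ridge regression under finitely many requirements \eqref{eq:intro} is a projection onto a closed convex subset of a Hilbert space. Its solution is unique and depends on the labels in a Lipschitz way. The only difficulty is that $K$ is infinite.

Available methods (i) keep finitely many points of $K$ and give up the guarantee elsewhere \citep{tlss06,agrell19}, (ii) use a model in which the constraint is easy to certify, such as kernel sums of squares \citep{mbr20} or piecewise linear functions \citep{gbl24}, or (iii) keep finitely many points and add a safety margin. The third route is due to \citet{as20}, who treat arbitrary finite systems of constraints coupling several functions and biases. Their second-order cone (SOC) tightening with margin $\eta$ is within $O(\sqrt\eta)$ of the true solution if the biases are free and enter through a matrix of full row rank. \citet{as22} extend the method to semidefinite constraints and adaptive coverings.

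The rank hypothesis excludes problems without biases, including plain monotone regression. When a strictly feasible point exists, standard arguments replace it. One could hope that a better scheme, which detects and eliminates implicit equalities, would handle all remaining cases. We prove that there is no such scheme.

From the viewpoint of computability, the closest results are the following. \citet{adler69} and \citet{dl84} encoded Diophantine equations in differential equations, and the latter obtained linear systems with polynomial coefficients that have power series solutions but no computable one. Our Gaussian example is built on their idea. Finite specifications with only uncomputable solutions are also known for tilings \citep{myers74}, and piecewise constant vector fields can simulate Turing machines \citep{amp95}. \citet{cghu12} realized every effective compact convex set through marginals of shift-invariant measures; our characterization is an analogue for shape constraints. Impossibility results for convex optimization and learning \citep{bhv21,cah22,cc23} exploit real inputs that the algorithm can only approximate. Our instances consist of finitely many rational numbers, known exactly.

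Our \textbf{contributions} are the following.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item We show that kernel ridge regression with coordinate-wise monotonicity constraints on a single function of nine variables can have an uncomputable solution, while every computable feasible function is no better than zero.
\item We show that the rank hypothesis of \citet{as20} cannot be weakened by one, for the Gaussian kernel and for any algorithm.
\item We characterize the finite-dimensional convex sets that systems of hard shape constraints can describe.
\end{enumerate}
Section~\ref{sec:problem} fixes the setting, Section~\ref{sec:results} states the main theorem, and Section~\ref{sec:examples} illustrates the characterization. The supplement contains the proofs.

\section{Problem formulation}\label{sec:problem}

\textbf{Notations:} We write $\N=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$. The $j$-th basis vector is $\b e_j$, and $\p_j$ is the derivative in that direction. The space $\mathcal C^r_c(\R^d)$ consists of the compactly supported functions with $r$ continuous derivatives. A kernel $k$ on $\R^d$ has RKHS $\Fk$ with norm $\|\cdot\|_k$. For $\b h=(\b f,\b b)\in\Fk^Q\times\R^P$ we put $\|\b h\|^2=\sum_q\|f_q\|_k^2+\|\b b\|_2^2$.

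A real number is \emph{computable} if an algorithm approximates it to any requested accuracy, and a sequence is computable if one algorithm does so for all its terms. A function is computable if, for every cube, one algorithm does so for its values at the rational points of the cube. No limit is placed on running time. A computable function with locally H\"older gradient has computable partial derivatives, by finite differences. A set of integer vectors is \emph{computably enumerable} (c.e.) if an algorithm lists its elements.

We call $k$ \emph{regular} if it is computable, it has locally H\"older second derivatives, and elements of $\Fk$ can take arbitrary values and gradients on any finite set. The reproducing property for derivatives \citep{zhou08} then shows that every $f\in\Fk$ has a locally H\"older gradient. A regular kernel is \emph{finitely smooth} if $\mathcal C_c^r(\R^d)\subseteq\Fk$ for some $r$; we always take $r\ge2$. Gaussian kernels with rational bandwidth are regular. Mat\'ern kernels with rational parameters and smoothness $\nu>1$ are finitely smooth, because their RKHS is the Sobolev space $H^{\nu+d/2}(\R^d)$ \citep{wendland05}.

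The \textbf{problem} is that of \citet{as20} with the squared loss:
\begin{gather}
\bar v=\min_{\b h=(\b f,\b b)\in C}\Lc(\b h),\qquad \Lc(\b h)=\Rc(f_1)+\lambda\|\b h\|^2,\qquad \Rc(f)=\frac1N\sum_{n\in[N]}\big(y_n-f(\b x_n)\big)^2,\tag{$\mathcal P$}\label{eq:P}\\
C=\big\{(\b f,\b b)\in\Fk^Q\times\R^P:\ (\b b_0-\b U\b b)_i\le D_i(\b W\b f)_i(\b x)\quad\forall\,\b x\in K_i,\ \forall\, i\in[I]\big\}.\tag{$\mathcal C$}\label{eq:C}
\end{gather}
Here $\lambda>0$, $\b U\in\R^{I\times P}$, $\b W\in\R^{I\times Q}$, and each $D_i$ is a differential operator with constant coefficients. If $C$ is non-empty, the unique minimizer is $\bar{\b h}=(\bar{\b f},\bar{\b b})$.

An instance is \emph{rational} if all these numbers are rational, each $D_i$ has order at most one, and each $K_i$ is a polytope with rational vertices or the graph of a rational quadratic map over a rational cube. Such an instance is a finite string of symbols. Equalities below stand for pairs of opposite inequalities.

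To \textbf{discretize}, fix any computable sequence of pairs $(i,\tilde{\b x})$, with $\tilde{\b x}\in K_i$ rational, whose points are dense in each $K_i$. Let $v_M$ and $\b h_M$ be the value and the minimizer when the constraints are imposed at the first $M$ pairs only.

Our \textbf{goal} is to construct instances with the following property. A rational instance with $\b b_0=\b 0$ and labels in $\{-1,1\}$ has a \emph{computability gap} if
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item some $(\b f,\b b)\in C$ has $\Rc(f_1)=0$, and
\item every $(\b f,\b b)\in C$ with computable $\b f$ has $\Rc(f_1)\ge1$.
\end{itemize}
The zero function is feasible in such an instance, and its error is exactly $1$.

To describe what \eqref{eq:C} can express, call $E\subseteq\R^m$ \emph{listable} if
\[
E=\{\b b\in\R^m:\ \b a^\top(1,\b b)\ge0\ \ \forall\,\b a\in\mathcal A\}\qquad\text{for some c.e.\ set }\mathcal A\subseteq\Z^{m+1}.
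\]
A system \eqref{eq:C} \emph{describes} the set $S\subseteq\R^{P_0}$ if $S=\{(b_1,\dots,b_{P_0}):(\b f,\b b)\in C\}$.

\section{Results}\label{sec:results}

Parts (i) and (ii) below give instances with a computability gap, part (iii) draws the consequences for algorithms, and part (iv) is the characterization.

\begin{mainthm}[Monotone regression, rank condition, consequences, expressive power]\leavevmode

(i) Monotone regression: Let $k$ be a finitely smooth kernel on $\R^d$, $d\ge9$. There is an instance with a computability gap that has one function $f$, no bias, the two samples $(\b 0,-1)$ and $(\b e_8,1)$, and only constraints of the forms
\[
\p_{j_i}f\ge0\ \text{ on }K_i\subset\{x_d\ge0\},\qquad\qquad \p_{j_i}f\le0\ \text{ on }K_i\subset\{x_d\le0\},
\]
where the $K_i$ are full-dimensional polytopes. Moreover, no algorithm distinguishes the rational instances of this form with $\bar v=1$ from those with $\bar v\le0.01$.

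(ii) Rank condition: Let $k$ be a Gaussian kernel on $\R^{12}$ with rational bandwidth. There is an instance with a computability gap in which there is one sample, all the sets $K_i$ coincide, and $\b U$ has rank $I-1$.

(iii) Consequences: Let $k$ be regular. In an instance with a computability gap, for every rational $\lambda>0$:
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item $\bar v\le c\lambda/(1+c\lambda)<1$, where $c$ does not depend on $\lambda$;
\item $\Lc(\b f,\b b)\ge1$ whenever $(\b f,\b b)\in C$ and $\b f$ is a finite linear combination, with arbitrary real coefficients, of computable elements of $\Fk^Q$;
\item neither $\bar{\b f}$ nor $\bar v$ is computable;
\item $v_M\to\bar v$ and $\b h_M\to\bar{\b h}$, but neither error is bounded by a computable sequence tending to zero.
\end{enumerate}

(iv) Expressive power: Let $k$ be a finitely smooth kernel on $\R^2$. For $S\subseteq\R^{P_0}$ the following are equivalent:
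\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item $S$ is a coordinate projection of a listable set;
\item $S$ is described by a rational system for $k$ in which every $K_i$ is $[0,1]^2$ and every $D_i$ is the identity or a directional derivative;
\item $S$ is described by a rational system for some regular kernel in some dimension.
\end{enumerate}
\end{mainthm}

\noindent\textbf{Proof} (idea): The values of a polynomial on $\N^n$ obey finitely many linear recurrences. We store these values as the heights of smaller and smaller bumps of a smooth function of one variable, so that the recurrences become finitely many relations between rescaled copies of that function. By the solution of Hilbert's tenth problem, polynomial inequalities on $\N^n$ encode any computation.

Shape constraints can enforce the relations. A function that is both non-decreasing and non-increasing in some direction copies its values along that direction, which gives (iv). In (i) the stored values are partial derivatives of $f$, and we add them by using the linearity of the gradient. Functions in a Gaussian RKHS are analytic and have no bumps, so in (ii) we store the values as Taylor coefficients and obtain variable coefficients from the curvature of $K_i$. The details are in Section~\ref{sec:proof}.

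\medskip\noindent\textbf{Remarks:}

The \textbf{scope} of (iii) goes beyond any one tightening. The SOC scheme is easy to defeat, since two opposite constraints on one function force it to return zero. The theorem excludes every repair, whether by adaptive coverings, splines, sums of squares or symbolic elimination. Statement (b) covers any method with a finite representer theorem at rational points, even if its coefficients are found in exact real arithmetic. Methods that only discretize do converge. By (d), their error is not $O(1/\log\log M)$, nor of any other computable order: $(v_M)$ is a sequence of the kind found by \citet{specker49}.

\textbf{Strict feasibility} rules out the phenomenon. Suppose that $\b h^\circ$ satisfies every constraint with margin $\mu>0$, and that $\b h_M$ violates none by more than $\epsilon$. Then $(\mu\b h_M+\epsilon\b h^\circ)/(\mu+\epsilon)$ is feasible, so $\bar v-v_M=O(\epsilon)$. Full row rank of $\b U$ provides such a point. Thus one more column in the matrix of (ii) turns an uncomputable problem into one that the SOC scheme solves at rate $O(\sqrt\eta)$. Similarly, both signs are needed in (i): if each coordinate occurs with one sign only, a suitable linear function, cut off far away, is strictly feasible.

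The \textbf{limitations} are those of a worst-case construction. Our instances have very many constraints, chosen adversarially. They concern the hypothesis of the $O(\sqrt\eta)$ bound and say nothing about its exponent. We do not claim that the dimensions $9$ and $12$ are minimal. Part (ii) uses a curved set and general first-order operators, and we do not know whether monotonicity on polytopes suffices for the Gaussian kernel.

\section{Examples}\label{sec:examples}

The following consequences of (iv) use only monotonicity and sign constraints on the unit square.
\begin{itemize}[leftmargin=*]
\item \textbf{An uncomputable threshold.} The rationals below Chaitin's halting probability $\Omega$ can be enumerated, so $[\Omega,\infty)$ is listable. Hence there is a rational system in which the least feasible value of $b_1$ is exactly $\Omega$.
\item \textbf{Beyond semidefinite programming.} The cone of non-negative polynomials of a given degree and number of variables is listable, by evaluation at rational points. It is therefore described exactly by shape constraints in two variables, although in general it has no semidefinite representation \citep{scheiderer18}.
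\item \textbf{Feasibility.} For a c.e.\ set $A\subseteq\N$, the set $\{b:b\ge m\ \forall\,m\in A\}$ is non-empty if and only if $A$ is finite. The system in (iv) is constructed effectively from a program listing $A$, and finiteness of c.e.\ sets is $\Sigma^0_2$-complete \citep{soare87}. So feasibility of \eqref{eq:C} is undecidable even with an oracle for the halting problem.
\end{itemize}

\section{Broader impact}

Hard constraints are mainly sought where a violation is costly. Our results show that software accepting arbitrary systems \eqref{eq:C} cannot promise both exact feasibility and near-optimality. It must restrict its constraint language, ask for a qualification such as strict feasibility, or allow a tolerance. The results do not affect applications in which the rank hypothesis holds, such as joint quantile regression under the non-crossing constraint alone.

\begin{thebibliography}{99}\small
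\bibitem[Adler(1969)]{adler69} Adler, A. (1969). Some recursively unsolvable problems in analysis. \emph{Proc. Amer. Math. Soc.}, 22.
\bibitem[Agrell(2019)]{agrell19} Agrell, C. (2019). Gaussian processes with linear operator inequality constraints. \emph{J. Mach. Learn. Res.}, 20.
\bibitem[Asarin et~al.(1995)]{amp95} Asarin, E., Maler, O., and Pnueli, A. (1995). Reachability analysis of dynamical systems having piecewise-constant derivatives. \emph{Theoret. Comput. Sci.}, 138.
\bibitem[Aubin-Frankowski and Szab\'o(2020)]{as20} Aubin-Frankowski, P.-C. and Szab\'o, Z. (2020). Hard shape-constrained kernel machines. \emph{NeurIPS}. arXiv:2005.12636.
\bibitem[Aubin-Frankowski and Szab\'o(2022)]{as22} Aubin-Frankowski, P.-C. and Szab\'o, Z. (2022). Handling hard affine SDP shape constraints in RKHSs. \emph{J. Mach. Learn. Res.}, 23.
\bibitem[Bastounis et~al.(2021)]{bhv21} Bastounis, A., Hansen, A.~C., and Vla\v ci\'c, V. (2021). The extended Smale's 9th problem. arXiv:2110.15734.
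\bibitem[Chazottes et~al.(2012)]{cghu12} Chazottes, J.-R., Gambaudo, J.-M., Hochman, M., and Ugalde, E. (2012). On the finite-dimensional marginals of shift-invariant measures. \emph{Ergodic Theory Dynam. Systems}, 32.
\bibitem[Chernov and Chernov(2023)]{cc23} Chernov, V. and Chernov, V. (2023). Conditions when the problems of linear programming are algorithmically unsolvable. arXiv:2311.06687.
\bibitem[Colbrook et~al.(2022)]{cah22} Colbrook, M.~J., Antun, V., and Hansen, A.~C. (2022). The difficulty of computing stable and accurate neural networks. \emph{Proc. Natl. Acad. Sci. USA}, 119.
\bibitem[Culik and Karhum\"aki(1994)]{ck94} Culik, K. and Karhum\"aki, J. (1994). Finite automata computing real functions. \emph{SIAM J. Comput.}, 23.
\bibitem[Denef and Lipshitz(1984)]{dl84} Denef, J. and Lipshitz, L. (1984). Power series solutions of algebraic differential equations. \emph{Math. Ann.}, 267.
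\bibitem[Grammont et~al.(2024)]{gbl24} Grammont, L., Bachoc, F., and L\'opez-Lopera, A.~F. (2024). Error bounds for a kernel-based constrained optimal smoothing approximation. arXiv:2407.09040.
\bibitem[Guntuboyina and Sen(2018)]{gs18} Guntuboyina, A. and Sen, B. (2018). Nonparametric shape-restricted regression. \emph{Statist. Sci.}, 33.
\bibitem[Jones(1982)]{jones82} Jones, J.~P. (1982). Universal Diophantine equation. \emph{J. Symbolic Logic}, 47.
\bibitem[Le~Roux and Ziegler(2008)]{lz08} Le Roux, S. and Ziegler, M. (2008). Singular coverings and non-uniform notions of closed set computability. \emph{Math. Log. Q.}, 54.
\bibitem[Marteau-Ferey et~al.(2020)]{mbr20} Marteau-Ferey, U., Bach, F., and Rudi, A. (2020). Non-parametric models for non-negative functions. \emph{NeurIPS}.
\bibitem[Matiyasevich(1993)]{mat93} Matiyasevich, Yu. (1993). \emph{Hilbert's Tenth Problem}. MIT Press.
\bibitem[Myers(1974)]{myers74} Myers, D. (1974). Nonrecursive tilings of the plane. II. \emph{J. Symbolic Logic}, 39.
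\bibitem[Salomaa and Soittola(1978)]{ss78} Salomaa, A. and Soittola, M. (1978). \emph{Automata-Theoretic Aspects of Formal Power Series}. Springer.
\bibitem[Scheiderer(2018)]{scheiderer18} Scheiderer, C. (2018). Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.}, 2.
\bibitem[Soare(1987)]{soare87} Soare, R.~I. (1987). \emph{Recursively Enumerable Sets and Degrees}. Springer.
\bibitem[Specker(1949)]{specker49} Specker, E. (1949). Nicht konstruktiv beweisbare S\"atze der Analysis. \emph{J. Symbolic Logic}, 14.
\bibitem[Steinwart and Christmann(2008)]{sc08} Steinwart, I. and Christmann, A. (2008). \emph{Support Vector Machines}. Springer.
\bibitem[Takeuchi et~al.(2006)]{tlss06} Takeuchi, I., Le, Q.~V., Sears, T.~D., and Smola, A.~J. (2006). Nonparametric quantile estimation. \emph{J. Mach. Learn. Res.}, 7.
\bibitem[Wendland(2005)]{wendland05} Wendland, H. (2005). \emph{Scattered Data Approximation}. Cambridge University Press.
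\bibitem[Zhou(2008)]{zhou08} Zhou, D.-X. (2008). Derivative reproducing properties for kernel methods in learning theory. \emph{J. Comput. Appl. Math.}, 220.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large\textbf{Supplement}}\end{center}

Section~\ref{sec:tools} collects two cited facts and three lemmas. Section~\ref{sec:proof} proves the four parts of the theorem in order.

\section{Auxiliary results}\label{sec:tools}

\textbf{Diophantine sets} (Davis, Putnam, Robinson and Matiyasevich; see \citealp{mat93}). From a program listing a set $\mathcal A\subseteq\N^m$ one can compute an integer polynomial $p$ such that $\b a\in\mathcal A$ if and only if $p(\b a,\cdot)$ has a zero in natural numbers. In particular, no algorithm decides whether an integer polynomial has such a zero. For $m=1$, nine unknowns suffice (Matiyasevich; see \citealp{jones82}).

\textbf{Inseparable sets} (Kleene; see \citealp{soare87}). There are disjoint c.e.\ sets $A,B\subset\N$ such that no decidable set contains $B$ and misses $A$. It follows that
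\begin{equation}\label{eq:insep}
\text{no computable real sequence $(c_m)$ has $c_m\le0$ on $A$ and $c_m\ge1$ on $B$,}
\end{equation}
since we could compute $c_m$ to within $1/4$ and compare the result with $1/2$. We fix $A$ and $B$, together with integer polynomials $p_A,p_B$ in ten variables such that $A=\{z_1:\b z\in\N^{10},\ p_A(\b z)=0\}$, and likewise for $B$.

\medskip
The first lemma is standard.

\begin{lemma}[Discretization]\label{lem:disc}
Let $k$ be regular and let $C\neq\emptyset$ be a rational system. Take as objective either $\Lc$, or $\lambda\|\b h\|^2+\b a^\top\b b$ with rational $\b a$. Then $v_M$ and $\b h_M$ are computable uniformly in $M$ and $\b a$. Moreover $v_M\uparrow\bar v$, and $\lambda\|\b h_M-\bar{\b h}\|^2\le\bar v-v_M$.
\end{lemma}

\begin{proof}
The discretized problem depends on $\b f$ only through its norm and the vector $\b u$ of its values and gradients at finitely many rational points. The Gram matrix $\b G$ of these functionals is computable and, by regularity, invertible. Given $\b u$, the least squared norm is $\b u^\top\b G^{-1}\b u$, attained by the kernel expansion with coefficients $\b G^{-1}\b u$. We are left with a strongly convex quadratic function with computable coefficients on a non-empty rational polyhedron. It can be minimized to any accuracy by rounding the objective and keeping the constraints exact.

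By strong convexity, if $\b h$ satisfies the first $M$ constraints, its objective value is at least $v_M+\lambda\|\b h-\b h_M\|^2$. Taking $\b h=\bar{\b h}$ gives the stated inequality. Taking $\b h=\b h_{M'}$ with $M'>M$ shows that $(\b h_M)$ is Cauchy, because $(v_M)$ is increasing and bounded. The limit satisfies the constraints on dense subsets of the $K_i$, so it lies in $C$. Hence $\lim v_M=\bar v$.
\end{proof}

Next we store a function on $\N^n$ in a function of one real variable. The construction combines two known ideas: polynomials are computed by weighted automata \citep{ss78}, and weighted automata define self-similar real functions \citep{ck94}. Fix $n$ and $r$, and put
\[
T_j(t)=\frac{t+2j}{2n+1}\quad(0\le j\le n),\qquad\theta=(2n+1)^{-r-1},\qquad\Sigma_j\chi=\chi(\cdot+\b e_j)\quad(j\in[n]).
\]
Each $T_j$ maps $[0,1]$ into itself. For a word $\b j=(j_1,\dots,j_l)\in[n]^l$ of length $|\b j|=l\ge0$, let $T_{\b j}=T_{j_1}\circ\dots\circ T_{j_l}$ and $\b z_{\b j}=\b e_{j_1}+\dots+\b e_{j_l}$.

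\begin{lemma}[Storage]\label{lem:store}
There is a linear map $\chi\mapsto\Gamma_\chi$, from the functions of polynomial growth on $\N^n$ to $\mathcal C^r_c(\R)$, such that $\chi\ge0$ implies $\Gamma_\chi\ge0$, and
\[
\Gamma_\chi(0)=\chi(\b 0),\qquad\Gamma_\chi(T_jt)=\theta\,\Gamma_{\Sigma_j\chi}(t)\quad(j\in[n],\ t\in[0,1]).
\]
\end{lemma}

\begin{proof}
Let $J=(-1,1)$. The intervals $T_0(J),\dots,T_n(J)$ are disjoint subsets of $J$. Choose a smooth $\psi\ge0$ supported in $T_0(J)$ with $\psi(0)=1$, and sum over all words:
\[
\Gamma_\chi(t)=\sum_{\b j}\theta^{|\b j|}\,\chi(\b z_{\b j})\,\psi\big(T_{\b j}^{-1}t\big).
\]
The terms with $|\b j|=l$ have disjoint supports. If $\chi$ grows with degree $\Delta$, the $\mathcal C^r$ norm of their sum is therefore
\[
O\big((1+l)^\Delta\theta^l(2n+1)^{rl}\big)=O\big((1+l)^\Delta(2n+1)^{-l}\big).
\]
So the series converges in $\mathcal C^r$. At $0$ only the empty word contributes. At $T_jt$ with $t\in J$, only words starting with $j$ contribute, and deleting that letter gives the identity. It extends to $t=1$ by continuity.
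\end{proof}

Let $\V$ be the space of polynomials in $n$ variables of degree at most $\Delta$, where $\Delta$ is large enough for the polynomials at hand. In the monomial basis each $\Sigma_j$ acts on $\V$ by an integer matrix. For $g:[0,1]\to\V$, let $g^0(t)$ be the constant term of the polynomial $g(t)$. We say that $g$ \emph{tabulates} $\pi\in\V$ if
\begin{equation}\label{eq:tab}
g(0)=\pi,\qquad g(T_jt)=\theta\,\Sigma_jg(t)\quad(j\in[n],\ t\in[0,1]).
\end{equation}
We use two properties of this notion.
\begin{enumerate}[label=(T\arabic*),itemsep=2pt]
\item If $g$ tabulates $\pi$, then $g^0(T_{\b j}0)=\theta^{|\b j|}\pi(\b z_{\b j})$ for every word $\b j$. Indeed, induction on the length gives $g(T_{\b j}0)=\theta^{|\b j|}\pi(\cdot+\b z_{\b j})$.
\item Every $\pi\in\V$ is tabulated by a $\mathcal C^r$ function $g:\R\to\V$ with $g^0=\Gamma_\pi$. To obtain it, apply Lemma~\ref{lem:store} to each coefficient of the map $\b z\mapsto\pi(\cdot+\b z)$.
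\end{enumerate}

\begin{lemma}[Three-term inequalities]\label{lem:three}
For every $r$ there are finitely many rational vectors $\b w_i\in[-1,1]^3$ and rational affine maps $\ell_i:[0,1]\to[0,1]^3$ such that the system
\begin{equation}\label{eq:three}
\sum_{q\in[3]}w_{i,q}\,\gamma\big(\ell_{i,q}(t)\big)\ge0\qquad\forall\,t\in[0,1],\ \forall\,i
\end{equation}
has a solution $\gamma\in\mathcal C^r(\R)$ with $\gamma(0)=1$, while every computable solution has $\gamma(0)\le0$.
\end{lemma}

\begin{proof}
Let $n=10$. We start with real-valued unknowns $\phi,u$ and $\V$-valued unknowns $g_A,g_B$ on $[0,1]$, subject to
\begin{gather*}
g_A\text{ tabulates }\phi(0)\,p_A^2,\qquad g_B\text{ tabulates }\phi(0)\,(1-p_B^2),\\
u(T_jt)=\theta u(t)\quad(2\le j\le n),\qquad g_B^0(t)\le u(t)\le g_A^0(t).
\end{gather*}

\emph{Existence.} Let $\chi(\b z)=1$ if $z_1\in B$, and $\chi(\b z)=0$ otherwise. In the first case $z_1\notin A$, so $p_A(\b z)^2\ge1$. In the second case $p_B(\b z)^2\ge1$. Thus $1-p_B^2\le\chi\le p_A^2$ on $\N^n$. Also $\Sigma_j\chi=\chi$ for $j\ge2$. By Lemma~\ref{lem:store}, we get a $\mathcal C^r$ solution by taking $\phi=1$, $u=\Gamma_\chi$, and $g_A,g_B$ from (T2).

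\emph{Uncomputability.} Take any solution with $\phi(0)>0$, and put $c_m=u(T_1^m0)/(\phi(0)\theta^m)$. Given $\b z\in\N^n$ with $z_1=m$, choose a word $\b j$ with $\b z_{\b j}=\b z$ whose last $m$ letters are $1$. Its other letters are at least $2$, so $u(T_{\b j}0)=\phi(0)\theta^{|\b j|}c_m$. By (T1),
\[
1-p_B(\b z)^2\le c_m\le p_A(\b z)^2.
\]
Hence $c_m\le0$ on $A$ and $c_m\ge1$ on $B$. By \eqref{eq:insep}, the solution is not computable.

\emph{Normal form.} In coordinates, each condition is a homogeneous rational linear equation or inequality between scalar unknowns evaluated at $0$, $t$ or $T_jt$. By naming partial sums as new unknowns, we may assume that each has at most three terms. Let the unknowns be $\gamma_0=\phi,\gamma_1,\dots,\gamma_{R-1}$. Place them on disjoint closed intervals by setting $\gamma\big((t+2a)/(2R)\big)=\gamma_a(t)$ for $t\in[0,1]$. If all the $\gamma_a$ are $\mathcal C^r$, then $\gamma$ extends to a $\mathcal C^r$ function on $\R$. Rescaling the coefficients gives \eqref{eq:three}, with $\gamma(0)=\phi(0)$.
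\end{proof}

\section{Proof}\label{sec:proof}

\subsection*{(i) Monotone regression}

We first work in $\R^8$, with polytopes of lower dimension. Write its points as $(\b t,\bxi,\zeta,\tau)\in\R^3\times\R^3\times\R\times\R$. Add to \eqref{eq:three} the six trivial inequalities with $\ell(t)=(t,t,t)$ and $\b w=\b e_q-\b e_{q'}$, $q\ne q'$. Define the prism
\[
\Pi=\big\{\big((s+\tau)\b e_2,\ s\b e_1,\ \zeta,\ \tau\big):\ s,\tau\ge0,\ s+\tau\le1,\ -1\le\zeta\le0\big\}.
\]
We impose the following constraints, where $\tau$ ranges over $[0,1]$ in the first four lines.
\begin{align}
\p_{t_j}f&=0&&\text{for }\b t\in[0,1]^3,\ \bxi\in[0,1]\b e_q,\ \zeta=0&&(j,q\in[3],\ j\ne q),\tag{M1}\label{M1}\\
\p_{\xi_q}f&=0&&\text{for }\b t\in[0,1]^3,\ \bxi=\b 0,\ \zeta=1&&(q\in[3]),\tag{M2}\label{M2}\\
\p_\zeta f&=0&&\text{for }\b t\in[0,1]^3,\ \bxi=\b 0,\ \zeta\in[0,1],\tag{M3}\label{M3}\\
\p_\zeta f&\le0&&\text{for }\b t\in\ell_i([0,1]),\ \bxi\in[0,1]\b w_i,\ \zeta\in[0,1]&&(\text{all }i),\tag{M4}\label{M4}\\
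\p_\zeta f&=0&&\text{on }\Pi,\tag{M5}\label{M5}\\
\p_{\xi_1}f=\p_\tau f&=0&&\text{on }\Pi\cap\{\zeta=-1\}.\tag{M6}\label{M6}
\end{align}
These are finitely many coordinate-wise monotonicity constraints on rational polytopes in $[-1,1]^8$.

\medskip\noindent\textbf{A feasible function separating the samples.} Let $\gamma$ be the $\mathcal C^r$ solution from Lemma~\ref{lem:three}. Choose a smooth function $\beta$ that equals $1$ near $0$, vanishes at $\pm1$, and is non-increasing on $[0,1]$. Let $\beta_-=1-\beta$ on $(-\infty,0]$ and $\beta_-=0$ on $[0,\infty)$; this function is also smooth. Put
\[
f^*(\b t,\bxi,\zeta,\tau)=\tau+\beta(\zeta)\sum_{q\in[3]}\xi_q\gamma(t_q)+\beta_-(\zeta)\,(t_2-\tau).
\]
At $\zeta=0$ we have $\p_{t_j}f^*=\xi_j\gamma'(t_j)$, which gives \eqref{M1}. At $\zeta=1$ we have $f^*=\tau$, which gives \eqref{M2}. For $\zeta\in[0,1]$,
\[
\p_\zeta f^*=\beta'(\zeta)\sum_q\xi_q\gamma(t_q),
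\]
so \eqref{M3} holds, and \eqref{M4} follows from \eqref{eq:three}. On $\Pi$ we have $\p_\zeta f^*=\beta'(\zeta)(s\gamma(0)-s)=0$, which is \eqref{M5}. At $\zeta=-1$ we have $f^*=t_2$, which gives \eqref{M6}. Finally, $f^*(\b 0)=0$ and $f^*(\b e_8)=1$.

\medskip\noindent\textbf{Computable feasible functions do not separate them.} Let $f$ have a locally H\"older gradient and satisfy \eqref{M1}--\eqref{M6}. Fix $\tau\in[0,1]$. By \eqref{M1}, for $s\in[0,1]$ the value $f(\b t,s\b e_q,0,\tau)$ depends on $\b t\in[0,1]^3$ only through $t_q$. The same is true of its derivative at $s=0$, so we may write
\[
\p_{\xi_q}f(\b t,\b 0,0,\tau)=\gamma_q(t_q).
\]
For $\b t\in\ell_i([0,1])$, consider the function
\[
s\mapsto f(\b t,s\b w_i,0,\tau)-f(\b t,s\b w_i,1,\tau).
\]
It is non-negative on $[0,1]$ by \eqref{M4}, and it vanishes at $0$ by \eqref{M3}. Its derivative at $0$ is therefore non-negative. By \eqref{M2}, this derivative is $\sum_qw_{i,q}\gamma_q(t_q)$. The six added inequalities give $\gamma_1=\gamma_2=\gamma_3$, and the others say that this function solves \eqref{eq:three}. If $f$ is computable and $\tau$ is rational, then $\gamma_1$ is computable, and Lemma~\ref{lem:three} gives
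\begin{equation}\label{eq:slope}
\p_{\xi_1}f(\b 0,\b 0,0,\tau)\le0.
\end{equation}

We now transfer this inequality to the direction $\tau$. On the triangle $s,\tau\ge0$, $s+\tau\le1$, let
\[
\varphi(s,\tau)=f\big((s+\tau)\b e_2,\ s\b e_1,\ -1,\ \tau\big).
\]
By \eqref{M6} and the chain rule, $\p_s\varphi=\p_{t_2}f=\p_\tau\varphi$. By \eqref{M5}, followed by \eqref{M1} with $q=1$ and $j=2$, we also have $\varphi(s,\tau)=f(\b 0,s\b e_1,0,\tau)$. Hence $\p_\tau f=\p_{\xi_1}f$ on the segment from $\b 0$ to $\b e_8$. If $f$ is computable, \eqref{eq:slope} and continuity show that $\p_\tau f\le0$ on that segment. So $f(\b e_8)\le f(\b 0)$, and
\[
\Rc(f)=\tfrac12\big[(1+f(\b 0))^2+(1-f(\b e_8))^2\big]\ge\tfrac14\big(2+f(\b 0)-f(\b e_8)\big)^2\ge1.
\]

\medskip\noindent\textbf{Full-dimensional polytopes.} Identify $\R^8$ with the span of the first eight basis vectors of $\R^d$. Each constraint reads $\varepsilon\,\p_jf\ge0$ on $K$, with $\varepsilon=\pm1$ and $j\le8$. Replace $K$ by the convex hull $K'$ of $K$ and the facet $\{x_d=\varepsilon\}$ of $[-1,1]^d$. Then $K'$ is full-dimensional and lies in $\{\varepsilon x_d\ge0\}$. Since $K\subset K'$, every computable feasible $f\in\Fk$ still has $\Rc(f)\ge1$.

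Regard $f^*$ as a function on $\R^d$ that ignores the new coordinates. As $r\ge2$, its gradient has some Lipschitz constant $L$ on the cube. Every $\b x\in K'$ is within distance $2\sqrt d\,|x_d|$ of $K$. So the function
\[
\tilde f=f^*+2\sqrt d\,L\,x_d\,(x_1+\dots+x_8)
\]
satisfies $\varepsilon\,\p_j\tilde f=\varepsilon\,\p_jf^*+2\sqrt d\,L|x_d|\ge0$ on $K'$. Multiply $2\tilde f-1$ by a smooth cutoff that equals $1$ near $[-1,1]^d$ and is supported in $[-2,2]^d$. The product lies in $\mathcal C_c^r(\R^d)\subseteq\Fk$, is feasible, and fits both samples. This proves the computability gap.

\medskip\noindent\textbf{Undecidability of the value.} Given an integer polynomial $p$ in $n$ variables, replace the system in the proof of Lemma~\ref{lem:three} by the conditions that $g$ tabulates $\phi(0)(p^2-1)$ and $g^0\ge0$. Then carry out the same construction.

If $p$ has a zero in $\N^n$, then (T1) forces $\phi(0)\le0$ in every solution. The argument above now gives $\Rc(f)\ge1$ for every feasible $f$, so $\bar v=1$.

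If $p$ has no zero, then $p^2-1\ge0$ on $\N^n$, and (T2) yields a feasible $f$ with $\Rc(f)=0$. All steps are explicit, so a bound on $\|f\|_{\mathcal C^r}$ can be computed from $p$ without knowing which case holds. By the closed graph theorem, $\|f\|_k\le c_k\|f\|_{\mathcal C^r}$ for functions supported in $[-2,2]^d$, with a constant $c_k$ depending only on $k$ and $r$. We can thus compute a rational $\lambda$ for which $\bar v\le\lambda\|f\|_k^2\le0.01$ in this case. An algorithm distinguishing the two cases would solve Hilbert's tenth problem.\qed

\subsection*{(ii) Rank condition}

Let $k(\b x,\b x')=\exp(-\|\b x-\b x'\|_2^2/(2\sigma^2))$ and $k_0=k(\cdot,\b 0)$. The space $\Fk$ consists of the functions $k_0\sum_{\b r}a_{\b r}\b x^{\b r}$ with $\sum_{\b r}a_{\b r}^2\,\b r!\,\sigma^{2|\b r|}<\infty$ \citep[Section~4.4]{sc08}. Its elements extend to entire functions. They tend to zero at infinity together with their gradients, since this holds for finite kernel expansions and norm convergence implies uniform convergence of values and gradients.

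Let $\mathcal E$ denote the entire functions of exponential type with real coefficients. This class is closed under sums, derivatives and multiplication by polynomials. By Cauchy's estimates, the Taylor coefficients of an element of $\mathcal E$ satisfy $|a_{\b r}|\le c^{|\b r|+1}/\b r!$ for some $c$. Hence $k_0\mathcal E\subseteq\Fk$.

\medskip\noindent\textbf{A system with polynomial coefficients.} Let $n=10$. Following the idea of \citet{dl84}, consider entire functions $\phi,u,g_A,g_B$ of $\b t\in\R^n$ with
\begin{equation}\label{eq:pde}
\begin{gathered}
\p_j\phi=\phi\quad(1\le j\le n),\qquad\p_ju=u\quad(2\le j\le n),\\
p_A(t_1\p_1,\dots,t_n\p_n)\,g_A=u,\qquad p_B(t_1\p_1,\dots,t_n\p_n)\,g_B=\phi-u.
\end{gathered}
\end{equation}
Expand each function in the basis $\b t^{\b z}/\b z!$, $\b z\in\N^n$. The first line says that $\phi_{\b z}=\phi(\b 0)$ and $u_{\b z}=c_{z_1}$, where $c_m=\p_1^mu(\b 0)$. The second line says that
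\[
p_A(\b z)\,g_{A,\b z}=c_{z_1},\qquad p_B(\b z)\,g_{B,\b z}=\phi(\b 0)-c_{z_1}.
\]
Thus every solution has $c_m=0$ on $A$ and $c_m=\phi(\b 0)$ on $B$.

Conversely, take $\phi(\b 0)=1$ and let $(c_m)$ be the indicator of $B$. The equations can then be solved with all coefficients in $[-1,1]$, because $p_A$ and $p_B$ take integer values. This solution lies in $\mathcal E$.

If $u$ is entire, Cauchy's estimates give $|\p_1^mu(t\b e_1)|\le c\,m!$ for $t\in[0,1]$, with one constant $c$ for all $m$. If $u$ is also computable, finite differences therefore compute $c_m$ uniformly in $m$. By \eqref{eq:insep}, every computable entire solution of \eqref{eq:pde} has $\phi(\b 0)=0$.

\medskip\noindent\textbf{Reduction to constant coefficients.} Write the points of $\R^{12}$ as $(\b t,\zeta,\tau)$, and let
\[
K=\big\{(\b t,\|\b t\|_2^2/2,0):\ \b t\in[-1,1]^n\big\},\qquad\omega(\b t)=k_0(\b t,\|\b t\|_2^2/2,0).
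\]
The function $\log\omega$ is a rational polynomial. So \eqref{eq:pde} is equivalent to a linear system with rational polynomial coefficients for $\omega\phi$, $\omega u$, $\omega g_A$ and $\omega g_B$. Name every intermediate result, and the zero function, as a new unknown. We obtain unknowns $\gamma_1=\omega\phi,\gamma_2,\dots$ and finitely many equations of two types:
\begin{equation}\label{eq:gates}
\sum_a\alpha_a\gamma_a=0\quad(\alpha_a\text{ rational}),\qquad\qquad\gamma_{a''}=\p_j\gamma_a-t_j\gamma_{a'}.
\end{equation}
For the solution constructed above, all the $\gamma_a$ lie in $\omega\mathcal E$.

For $f\in\Fk$, let $\mathrm{tr}_0f$, $\mathrm{tr}_1f$ and $\mathrm{tr}_2f$ be the restrictions of $f$, $\p_\zeta f$ and $\p_\tau f$ to $K$, viewed as functions of $\b t$. The chain rule gives
\begin{equation}\label{eq:chain}
(\p_{t_j}f)|_K=\p_j\,\mathrm{tr}_0f-t_j\,\mathrm{tr}_1f.
\end{equation}
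The three traces can be prescribed freely in $\omega\mathcal E$. Indeed, for $G_0,G_1,G_2\in\mathcal E$ the function
\begin{equation}\label{eq:extend}
f=k_0\cdot\Big[G_0+\Big(\zeta-\frac{\|\b t\|_2^2}2\Big)\Big(G_1+\frac{\|\b t\|_2^2}{2\sigma^2}G_0\Big)+\tau G_2\Big]
\end{equation}
belongs to $\Fk$ and has traces $\omega G_0$, $\omega G_1$ and $\omega G_2$.

We impose the following equations on $K$. For each unknown $\gamma_a$, introduce a function $f_a$ with
\[
(\p_\zeta-1)f_a=0,\qquad(\p_\tau-1)f_a=0,
\]
so that its three traces agree. For each equation of the first type in \eqref{eq:gates}, impose $\sum_a\alpha_af_a=0$. For each equation of the second type, introduce a further function $f$ with
\[
f-f_a=0,\qquad\p_\zeta(f-f_{a'})=0,\qquad\p_\tau(f-f_{a''})=0,\qquad(\p_{t_j}-\p_\tau)f=0.
\]
Every one of these equations has the form $D_i(\b W\b f)_i=0$ on $K$.

By \eqref{eq:chain}, the traces $\gamma_a=\mathrm{tr}_0f_a$ of any solution satisfy \eqref{eq:gates} on the cube, and hence everywhere by analyticity. Conversely, by \eqref{eq:extend}, every solution of \eqref{eq:gates} in $\omega\mathcal E$ arises in this way. Since $f_1(\b 0)=\phi(\b 0)$, some solution has $f_1(\b 0)=1$, while every computable solution has $f_1(\b 0)=0$. The single sample $(\b 0,1)$ gives a computability gap.

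\medskip\noindent\textbf{Biases of rank $I-1$.} Split each equation into two inequalities, giving $I$ inequalities in total, and relax them to
\[
0\le(\b U\b b)_{i,+}+D_i(\b W\b f)_i,\qquad0\le(\b U\b b)_{i,-}-D_i(\b W\b f)_i\qquad\text{on }K.
\]
Here the columns of $\b U\in\Z^{I\times(I-1)}$ form a basis of the vectors with coordinate sum zero.

Adding the two inequalities gives $(\b U\b b)_{i,+}+(\b U\b b)_{i,-}\ge0$ for each $i$. These quantities sum to zero, so each is zero. Therefore $D_i(\b W\b f)_i$ equals the constant $-(\b U\b b)_{i,+}$ on $K$. By analyticity it equals this constant on the whole unbounded paraboloid. It also tends to zero at infinity, so the constant is zero. Thus $\b b=\b 0$, the feasible functions are unchanged, and the gap persists.\qed

\subsection*{(iii) Consequences}

(a) Let $\b h=(\b f,\b b)\in C$ have $\Rc(f_1)=0$, and put $c=\|\b h\|^2$. As $C$ is a cone and the labels are $\pm1$,
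\[
\bar v\le\min_{s\ge0}\big[(1-s)^2+c\lambda s^2\big]=\frac{c\lambda}{1+c\lambda}.
\]

(b) Suppose that $\b f=\sum_l\alpha_l\b g_l$ with finitely many computable $\b g_l\in\Fk^Q$, that $(\b f,\b b)\in C$, and that $\Rc(f_1)<1$. Choose a closed rational box around $(\boldsymbol\alpha,\b b)$ on which the error stays below $1$, and let $Z$ be the set of feasible points in that box. Then $Z$ is non-empty, compact and convex. It is cut out by a computable sequence of affine inequalities with computable coefficients.

Such a set contains a computable point, by the following known argument \citep[cf.][]{lz08}. The projection of $Z$ on the first coordinate is an interval. If the interval has positive length, choose a rational number in it. Otherwise it is a single point. By compactness, whenever a closed rational sub-box misses $Z$, finitely many of the inequalities certify this. We can therefore discard slabs on both sides of the point until it is located to any accuracy. In both cases we obtain a computable coordinate; we fix it and continue with the next one. The resulting computable point of $Z$ contradicts the computability gap.

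(c) By (a), $\Rc(\bar f_1)<1$, so $\bar{\b f}$ is not computable. If $\bar v$ were computable, we could search for an $M$ making $\bar v-v_M$ as small as desired. By Lemma~\ref{lem:disc}, $\b h_M$ would then approximate $\bar{\b h}$ in norm, and hence pointwise, with a known error. This would compute $\bar{\b f}$.

(d) Convergence is part of Lemma~\ref{lem:disc}. A computable bound on $\bar v-v_M$ tending to zero would make $\bar v$ computable. Such a bound on $\|\b h_M-\bar{\b h}\|$ would make $\bar{\b f}$ computable. Both contradict (c).\qed

\subsection*{(iv) Expressive power}

Clearly (b) implies (c).

\medskip\noindent\textbf{(a) implies (b).} It suffices to describe a listable set $E\subseteq\R^m$, since unwanted coordinates can be kept as auxiliary biases. Write integers as differences of natural numbers and apply the theorem on Diophantine sets. We obtain an integer polynomial $p$ and an integer linear map $\b a(\cdot)$ with
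\[
\mathcal A=\{\b a(\b z):\ \b z\in\N^n,\ p(\b z)=0\}.
\]
Introduce a further bias $\rho$, and consider the polynomial
\[
\pi_{\b b,\rho}(\b z)=\b a(\b z)^\top(1,\b b)+\rho\,\|\b a(\b z)\|_2^2\,p(\b z)^2,
\]
whose coefficients are affine in $(\b b,\rho)$. If it is non-negative on $\N^n$, then $\b b\in E$, by evaluation at the zeros of $p$. Conversely, if $\b b\in E$ and $\rho\ge\|(1,\b b)\|_2$, then it is non-negative on $\N^n$. Indeed, $p^2\ge1$ away from the zeros of $p$, and $\|\b a\|_2^2\ge\|\b a\|_2$ for integer vectors. By (T1) and (T2),
\begin{equation}\label{eq:member}
\b b\in E\iff\text{for some $\rho$, some $g$ with $g^0\ge0$ tabulates $\pi_{\b b,\rho}$,}
\end{equation}
and $g$ can then be taken to be a $\mathcal C^r$ function on $\R$. It remains to express the right-hand side by constraints on the whole square.

\emph{Conditions on edges.} Introduce a bias $\kappa$ and functions $X,Y$ with
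\[
0\le X\le\kappa,\quad\p_1X\ge\kappa,\qquad0\le Y\le\kappa,\quad\p_2Y\ge\kappa\qquad\text{on }[0,1]^2.
\]
These hold exactly when $\kappa\ge0$, $X=\kappa x_1$ and $Y=\kappa x_2$ on the square. Let $h$ be a linear combination of the unknown functions plus an affine function of the biases. The constraints $|h|\le X$, $|h|\le Y$ and $|h|\le\kappa-Y$ force $h$ to vanish on the left, bottom and top edge respectively. Conversely, a Lipschitz $h$ vanishing on one of these edges satisfies the corresponding constraint for all large $\kappa$. We may thus use finitely many equalities on edges.

\emph{Copying.} Introduce $\V$-valued functions $F,G,H_j,\tilde H_j$ for $j\in[n]$, each coordinate being one unknown in $\Fk$. On the square, impose
\[
\p_2F=0,\quad(\p_1-\p_2)G=0,\quad\Big(\frac{2j}{2n+1}\p_1+\p_2\Big)H_j=0,\quad\big(\p_1-(2n+1)\p_2\big)\tilde H_j=0,\quad F^0\ge0.
\]
On the edges, impose
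\[
\text{bottom: }G=F,\ \ \tilde H_j=H_j;\qquad\text{top: }H_j=F;\qquad\text{left: }F=\pi_{\b b,\rho},\ \ \tilde H_j=\theta\,\Sigma_jG.
\]

Suppose these constraints hold. Then $F(x_1,x_2)=g(x_1)$ for a function $g$ with $g(0)=\pi_{\b b,\rho}$ and $g^0\ge0$. Following the directions along which each function is constant, we get for $t\in[0,1]$
\begin{align*}
\theta\,\Sigma_jg(t)&=\theta\,\Sigma_jG(t,0)=\theta\,\Sigma_jG(0,t)=\tilde H_j(0,t)\\
&=\tilde H_j\Big(\frac t{2n+1},0\Big)=H_j\Big(\frac t{2n+1},0\Big)=H_j(T_jt,1)=g(T_jt).
\end{align*}
So $g$ satisfies \eqref{eq:tab}, and $\b b\in E$.

Conversely, let $\b b\in E$, and take $\rho$ and a $\mathcal C^r$ function $g$ from \eqref{eq:member}. All the constraints are met by
\[
F=g(x_1),\quad G=g(x_1+x_2),\quad H_j=g\Big(x_1+\frac{2j(1-x_2)}{2n+1}\Big),\quad\tilde H_j=g(x_1+T_jx_2),
\]
with $\kappa$ large. After multiplication by a smooth cutoff equal to $1$ near the square, all the unknown functions lie in $\mathcal C_c^r(\R^2)\subseteq\Fk$.

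\medskip\noindent\textbf{(c) implies (a).} The empty set is listable, so assume $C\ne\emptyset$. For $\b s\in\R^{P_0}$ define
\[
\Phi(\b s)=\inf\big\{\|\b h\|^2:\ \b h=(\b f,\b b)\in C,\ (b_1,\dots,b_{P_0})=\b s\big\}.
\]
This function is convex and is finite exactly on $S$. It is lower semicontinuous, because $C$ is weakly closed and closed balls are weakly compact. Let
\[
v(\b a)=\inf_{\b s}\big[\Phi(\b s)+\b a^\top\b s\big].
\]
As $\Phi(\b s)\ge\|\b s\|_2^2$, the concave function $v$ is finite everywhere, and hence continuous. The Fenchel--Moreau theorem gives $\Phi(\b s)=\sup_{\b a}[v(\b a)-\b a^\top\b s]$, and by continuity rational $\b a$ suffice. The epigraph of $\Phi$ is therefore
\[
\big\{(\b s,\rho):\ \rho+\b a^\top\b s\ge c\ \text{ for all rational $\b a$ and $c$ with }c<v(\b a)\big\}.
\]
By Lemma~\ref{lem:disc}, $v(\b a)$ is the limit of an increasing sequence that is computable uniformly in $\b a$. So the rational pairs $(\b a,c)$ with $c<v(\b a)$ can be enumerated. After clearing denominators, the epigraph is listable, and its projection is $S$.\qed

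\end{document}
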